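# A SHARP RELATION BETWEEN MIXING RATE AND BLOCK LENGTH FOR THE BLOCKWISE BOOTSTRAP OF EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the almost sure validity of the circular blockwise bootstrap for the empirical process of a stationary sequence with continuous marginal distribution and strong mixing coefficients $\alpha(n)$. Assume that the covariances of the empirical process converge and satisfy a uniform Hölder-type bound, and let $q_l/l$ increase to infinity. If $\sum_l\alpha(q_l)<\infty$, the bootstrap is valid for all block lengths $l\to\infty$ with $n/l\ge q_l$. For every mixing rate at which this series diverges there is a counterexample. Under the sole dependence assumption $\sum_n\alpha(n)<\infty$, the bootstrap is valid for all $l\to\infty$ with $l=o(n/\log\log n)$, and this order is optimal even for independent data.

## 0. Introduction.

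The blockwise bootstrap of Künsch (1989) and Liu and Singh (1992) rebuilds a sample of size $n$ from about $n/l$ randomly chosen blocks of length $l$. We ask how long the blocks may be, at a given strong mixing rate, if the bootstrapped empirical process is to have the correct Gaussian limit for almost every sample.

Naik-Nimbalkar and Rajarshi (1994) and Bühlmann (1994) obtained such limits under sufficiently fast polynomial mixing, the latter for $l=O(n^{1/2-\varepsilon})$. Peligrad (1998, Theorem 2.3) weakened the rate to $\sum_{m>n}\alpha(m)=O(n^{-\gamma})$ for some $\gamma>0$. Her block lengths grow at least polynomially, are $O(n^{1/3-\varepsilon})$, and are constant on dyadic ranges of $n$. She deduced this, and a result for associated sequences, from a general moment criterion (her Theorem 2.2).

Later work includes extensions to functions of bounded variation under the same mixing and block conditions [Radulović and Wegkamp (2017)] and to a sequential bootstrap [El Ktaibi and Ivanoff (2019)]. For validity in probability, see Radulović (1996) on absolutely regular sequences and Tewes, Politis and Nordman (2017) on the sample mean. We know of no almost sure theorem for the empirical process that gives a range of block lengths in terms of a nonsummable strong mixing rate.

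Theorem 2.1 gives such a range for every rate. Under a condition on second moments, weaker than Peligrad's covariance condition, it suffices to have $q_l$ blocks of length $l$, where $q_l/l\uparrow\infty$ and $\sum_l\alpha(q_l)<\infty$. Theorem 2.2 raises the exponent $1/3$ in the moment criterion to $2/5$, when the moment bound holds for all block lengths. Theorem 2.3 shows that summable mixing alone permits $l=o(n/\log\log n)$. Theorem 2.4 shows that the series condition and the order $n/\log\log n$ are both sharp.

We follow Peligrad in treating a fixed trajectory first. Our chaining lemma uses adaptive truncation in the spirit of Ossiander (1987), and $p$-variation norms, which Dudley (1992) applied to empirical processes. To make its error probabilities summable, we adapt the stopping argument of Hoffmann-Jørgensen (1974). Bücher (2015) has a related Ottaviani inequality under strong mixing.

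## 1. Notations.

Let $\{X_i\}_{i\in\mathbb Z}$ be strictly stationary with a continuous distribution function $F$. Replacing $X_i$ by $F(X_i)$, we assume throughout that $X_0$ is uniform on $[0,1]$. Put
$$\alpha(n)=\sup\{|P(A\cap A')-P(A)P(A')|:\ A\in\sigma(X_i;i\le0),\ A'\in\sigma(X_i;i\ge n)\}.$$
Noninteger arguments of a mixing rate are rounded up. For a function $f$ and an interval $I$ with endpoints $s\le t$, write $f(I)=f(t)-f(s)$ and $|I|=t-s$. An interval is *rational* if its endpoints are distinct rationals. Set
$$S_{l,i}(t)=\sum_{a=i}^{i+l-1}\big(\mathbf 1(X_a\le t)-t\big),\qquad S_l=S_{l,1}.$$

Like Peligrad, we use the circular scheme of Politis and Romano (1992) and Shao and Yu (1993). Let $\tilde S_{l,i}$ be defined as $S_{l,i}$, with $X_a$ replaced by $X_{a-n}$ for $a>n$. Let $k=\lfloor n/l\rfloor$, and let $T_1,\dots,T_k$ be independent and uniform on $\{1,\dots,n\}$. The bootstrapped empirical process is
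$$B^*_{n,l}=(kl)^{-1/2}\sum_{j=1}^k\Big(\tilde S_{l,T_j}-\frac lnS_n\Big).$$
Probability and expectation given the data are denoted by $P^*$ and $E^*$.

**DEFINITION 1.1.** *Condition (V)* holds if
$$\Gamma(s,t)=\lim_{l\to\infty}l^{-1}\operatorname{cov}(S_l(s),S_l(t))$$
exists for all $s,t$, and there are $0<b\le1$ and a continuous, strictly increasing $H$ on $[0,1]$ such that
$$\operatorname{var}S_l(I)\le l\,H(I)^b\quad\text{for all }l\text{ and }I.$$

Under (V), the centered Gaussian process $B$ with covariance $\Gamma$ has a continuous version. We write $\sigma_Q=H(Q)^b$ for an interval $Q$.

**DEFINITION 1.2.** The bootstrap is *strongly consistent* for a class of sequences $(l_n)$ if, outside a single null set, $B^*_{n,l_n}\to_{\mathscr D}B$ in $D[0,1]$ under $P^*$ for every sequence in the class.

Within the class, therefore, the block length may be chosen from the data. Constants $C$ may change from line to line. Section 2 states the theorems, Section 3 develops the tools, and Sections 4 and 5 give the proofs.

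## 2. Results.

Let $(q_l)$ be real numbers such that
$$1\le q_l/l\ \text{ is nondecreasing and tends to }\infty.\tag{2.1}$$

**THEOREM 2.1.** *Assume (V), (2.1) and*
$$\sum_{l=1}^\infty\alpha(q_l)<\infty.\tag{2.2}$$
*Then the bootstrap is strongly consistent for all $l_n\to\infty$ such that $n/l_n\ge q_{l_n}$ for large $n$.*

**REMARK 2.1.** Condition (2.9) of Peligrad (1998) bounds all tails beyond lag $m$ of $\sum_i\operatorname{cov}(\mathbf 1_I(X_0),\mathbf 1_I(X_i))$ by $Cm^{-\gamma}$. This series then converges, and its partial sums are bounded by $C\min_m(m|I|+m^{-\gamma})\le C|I|^{\gamma/(1+\gamma)}$, as in her Lemma 4.3. Hence her condition implies (V).

The next result does not involve mixing.

**THEOREM 2.2.** *Assume (V) and, for all $l$, $m$ and $I$,*
$$\operatorname{var}\Big(\sum_{i=1}^mS_{l,i}(I)^2\Big)\le Cml^4.\tag{2.3}$$
*Then, for every $\gamma<2/5$, the bootstrap is strongly consistent for all $l_n\to\infty$ with $l_n=O(n^\gamma)$.*

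Peligrad assumes (2.3) only along the chosen block lengths, but in her applications it holds for all $l$. In particular, by her Lemmas 5.2 and 5.5, Theorem 2.2 covers the associated sequences of her Theorem 2.4. We do not claim that $2/5$ is optimal.

**THEOREM 2.3.** *If $\sum_n\alpha(n)<\infty$, then (V) holds, and the bootstrap is strongly consistent for all $l_n\to\infty$ with $l_n=o(n/\log\log n)$.*

**THEOREM 2.4.** (a) *Assume (2.1), and let $a(n)\downarrow0$ satisfy $\sum_la(q_l)=\infty$. There is a stationary sequence with uniform marginals, satisfying (V) and $\alpha(n)\le a(n)$, with the following property. For $l_n=\max\{l:lq_l\le n\}$, almost surely the $P^*$-law of $B^*_{n,l_n}(1/2)$ does not converge to the law of $B(1/2)$.*

(b) *The same failure occurs for independent uniform variables if $l_n\sim cn/\log\log n$ with $c>0$.*

**REMARK 2.2.** Under (V) and $\alpha(n)=O(n^{-a})$ with $0<a<1$, the critical exponent is $a/(1+a)$. All $l_n\to\infty$ with $l_n=O(n^\gamma)$ and $\gamma<a/(1+a)$ are allowed, whereas $l_n=\lfloor n^{a/(1+a)}\rfloor$ can fail.

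**REMARK 2.3.** A stationary real sequence with an arbitrary marginal can be written as $F^{-1}(X_i)$ with $X_i$ uniform, by randomizing independently at the atoms. This preserves the mixing coefficients, so Theorem 2.3 extends to every $F$, with limit $B\circ F$.

It also preserves pairwise independence. Bradley (1989) constructed a bounded, pairwise independent stationary sequence with $\alpha(n)=O(1/n)$ for which the central limit theorem fails. For its uniform version, Theorem 2.1 applies with $q_l=l\log^2(l+2)$. Thus the bootstrapped empirical process converges almost surely to the Brownian bridge for all $l_n\to\infty$ with $l_n\le\sqrt n/\log n$, although the empirical process does not. Peligrad (1998, Remark 2.1) found this phenomenon for the mean.

## 3. Preliminary results.

We use the following inequality of Dehling and Philipp (1982). If $Y,Z$ are bounded Hilbert-valued variables whose $\sigma$-fields have strong mixing coefficient at most $\bar\alpha$, then
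$$|E\langle Y,Z\rangle-\langle EY,EZ\rangle|\le10\bar\alpha\|Y\|_\infty\|Z\|_\infty.\tag{3.1}$$
Call a finite sequence of random elements *$\bar\alpha$-separated* if the strong mixing coefficient between each term and the $\sigma$-field of its predecessors is at most $\bar\alpha$. All vector norms below are Euclidean.

**LEMMA 3.1.** *Let $\zeta_1,\dots,\zeta_N\in\mathbb R^M$ be $\bar\alpha$-separated. Put $\chi_{j,i}=e^{\zeta_{j,i}}-1$ and suppose $\|\chi_j\|\le\eta$. Then*
$$\max_{i\le M}\max_{m\le N}\sum_{j\le m}(\zeta_{j,i}-E\chi_{j,i})\le\log M+\mathcal E+D,$$
*where $\mathcal E,D\ge0$, $P(\mathcal E>x)\le e^{-x}$ and $ED\le10N\bar\alpha\eta$.*

PROOF. Let $E_{j-1}$ denote conditional expectation given $\zeta_1,\dots,\zeta_{j-1}$. Since $(1+y)e^{-y}\le1$, the process
$$M^{-1}\sum_i\exp\sum_{j\le m}(\zeta_{j,i}-E_{j-1}\chi_{j,i})$$
is a positive supermartingale starting at 1. Let $\mathcal E$ be the logarithm of its maximum, and let $D=\sum_j\|E_{j-1}\chi_j-E\chi_j\|$. To bound $ED$, apply (3.1) to $\chi_j$ and the unit vector in the direction of $E_{j-1}\chi_j-E\chi_j$. □

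For a vector-valued $f$ on a compact interval $Q$ and $p\ge2$, let
$$V_p(f)=V_p(f;Q)=\sup\Big(\sum_I\|f(I)\|^p\Big)^{1/p},$$
the supremum being over finite partitions of $Q$. This is a seminorm. With $\oplus$ denoting concatenation of coordinates,
$$V_p(f\oplus g)^2\le V_p(f)^2+V_p(g)^2,\qquad V_p(f)\le(2\sup\|f\|)^{1-2/p}V_2(f)^{2/p}.\tag{3.2}$$
A step function with $M$ steps satisfies $V_p(f)\le2M^{1/p}\sup\|f\|$.

Call $u=(c_1z_1,\dots,c_dz_d)$ *admissible* if $\sum c_i^2\le1$ and $z_i(t)=\nu_i([0,t])-t$ for probability measures $\nu_i$ on $(0,1]$. Each $z_i$ has total variation at most 2, and $-|I|\le z_i(I')\le z_i(I)+|I|$ for $I'\subset I$. Hence
$$\|u(I')\|\le\|u(I)\|+|I|,\qquad V_2(u)^2\le2\sum_ic_i^2\sup_{I\subset Q}|z_i(I)|\le2.\tag{3.3}$$

**LEMMA 3.2.** *Let $0<b\le1$, $\kappa=\lceil20/b\rceil$ and $p=p(b)=8\kappa$. Let $u_1,\dots,u_N$ be $\bar\alpha$-separated random admissible functions, with $N\bar\alpha\le1$. Let $L$ be nondecreasing on $Q$, with $L(Q)\le1$. Suppose that $\sigma>0$, $0<v\le1$ and, for all $I\subset Q$,*
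$$\sum_jE\|u_j(I)\|^2\le\sigma L(I)^b,\qquad\sum_jE\|u_j(I)\|^4\le v.$$
*There are constants $C_b$, depending only on $b$, and $C$, depending only on $b$ and $\sigma$, such that:*

(a) $E\big(V_p(u_1\oplus\dots\oplus u_N)-C_b\sqrt\sigma\big)_+\le Cv^{1/64}$.

(b) *If the $u_j$ are real valued and centered, and $1\le x\le\sqrt\sigma\,v^{-1/64}$, then*
$$P\Big(\max_{m\le N}V_p\Big(\sum_{j\le m}u_j\Big)>C_bx\sqrt\sigma\Big)\le e^{-x^2}+Cv^{1/64}.$$

PROOF. We approximate each $u_j$ on a grid whose mesh depends on $w_j=V_2(u_j)^2$.

*Step 1: the number of large terms.* Split $Q$ into $M$ equal intervals $I$. By (3.3) and the Cauchy–Schwarz inequality, $w_j\le2\sum_I\|u_j(I)\|+4/M$. For $0<y\le1$, take $M=\lceil8/y\rceil$. Then $w_j>y$ forces $\sum_I\|u_j(I)\|^4\ge M^{-3}(y/4)^4$, so $\sum_jP(w_j>y)\le Cvy^{-8}$.

Define the integer $r_j$ by $2^{-r_j-1}<w_j\le2^{-r_j}$, with $r_j=\infty$ if $w_j=0$. Then
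$$E\#\{j:r_j\le r\}\le Cv2^{8r},\qquad r\ge-1.\tag{3.4}$$

*Step 2: the decomposition.* By right continuity and monotone convergence, it suffices to bound the variations along an arbitrary fixed finite subset of $Q$. Put $t_0=\min Q$ and $\Lambda(t)=(L(t)-L(t_0)+t-t_0)/3$. The level sets of $\lfloor2^m\Lambda\rfloor$ in the finite set are the *cells of level $m$*. Let $\pi_mt$ be the first point of the cell containing $t$. If both endpoints of $I$ lie in one such cell, then
$$|I|\le3\cdot2^{-m},\qquad\sum_jE\|u_j(I)\|^2\le3\sigma2^{-mb}.\tag{3.5}$$

Let $r_0$ be the least integer with $2^{-r_0}\le v^{1/16}$, and put $\rho_m=\max(r_0,\lceil m/\kappa\rceil)$. Then
$$2^{-\rho_m/2}\le v^{1/64}2^{-2m/p},\qquad v2^{8\rho_m}\le Cv^{1/2}2^{0.4bm}.\tag{3.6}$$
Up to an additive constant,
$$u_j=u_j\mathbf 1(r_j<r_0)+\sum_{m\ge1}u_{j,m}+\sum_{r\ge r_0}\bar u_{j,r},$$
where
$$u_{j,m}=(u_j\circ\pi_m-u_j\circ\pi_{m-1})\mathbf 1(r_j\ge\rho_m),\qquad\bar u_{j,r}=(u_j-u_j\circ\pi_{\kappa r})\mathbf 1(r_j=r).$$
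By (3.4), the first terms have total expected variation at most $Cv^{1/2}$.

*Step 3: the remainders.* Let $N_r=\#\{j:r_j=r\}$, and let $I$ run over the intervals spanned by the cells of level $\kappa r$. By (3.3),
$$\sup_t\sum_j\|\bar u_{j,r}(t)\|\le Y_r:=\max_I\sum_j\|u_j(I)\|\mathbf 1(r_j=r)+3\cdot2^{-\kappa r}N_r.$$
By (3.4), (3.5) and the Cauchy–Schwarz inequality, each sum under the maximum has mean at most $C2^{-6r}$. The vectors
$$\zeta_j=\big(2^{r/2}\|u_j(I)\|\mathbf 1(r_j=r)\big)_I$$
have norm at most 1, so $0\le\chi_j\le2\zeta_j$ coordinatewise. Lemma 3.1 gives $EY_r\le C(r+1)2^{-r/2}$.

Also $\sum_jV_2(\bar u_{j,r})\le2N_r$. By (3.2), the $p$-variations of $\bigoplus_j\bar u_{j,r}$ and, in case (b), of all partial sums are at most $2Y_r^{1-2/p}N_r^{2/p}$. By Hölder's inequality and $p\ge160$, this bound has mean at most $C2^{-r/4}$. Summation over $r\ge r_0$ gives $Cv^{1/64}$.

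*Step 4: proof of (a).* For fixed $m$, the nonempty intervals $I=(\pi_{m-1}t,\pi_mt]$ form a disjoint family with at most $2^{m-1}$ members. The vectors
$$\zeta_j=\big(2^{\rho_m}\|u_j(I)\|^2\mathbf 1(r_j\ge\rho_m)\big)_I$$
have coordinate sum at most 1. Lemma 3.1 and (3.5) yield
$$\sup_t\sum_j\|u_{j,m}(t)\|^2\le12\sigma2^{-mb}+2^{-\rho_m}(m+\mathcal E_m+D_m),\qquad E(\mathcal E_m+D_m)\le21.$$
Take square roots, multiply by $2^{1+m/p}$ and sum over $m$, using (3.6). With Steps 2 and 3, this proves (a).

*Step 5: proof of (b).* Put $\lambda_m=x\sigma^{-1/2}2^{2m/p}$. For the intervals of Step 4, let $\zeta_j$ have coordinates $\pm\lambda_mu_j(I)\mathbf 1(r_j\ge\rho_m)$. By (3.6) they lie in $[-1,1]$, where $e^y-1\le y+y^2$. Centering and (3.4)–(3.6) give
$$\sum_j|Eu_j(I)\mathbf 1(r_j\ge\rho_m)|=\sum_j|Eu_j(I)\mathbf 1(r_j<\rho_m)|\le Cv^{1/4}2^{-0.3bm}.$$
By Lemma 3.1, all partial sums of the $u_{j,m}(t)$ are therefore bounded in absolute value by
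$$Cv^{1/4}2^{-0.3bm}+\lambda_m^{-1}D_m+6\lambda_m\sigma2^{-mb}+\lambda_m^{-1}(m+\mathcal E_m).$$
The first two terms have mean at most $Cv^{1/64}2^{-2m/p}$. With probability at least $1-e^{-x^2}$, we have $\mathcal E_m\le x^2+m$ for all $m$. On that event, the last two terms total at most $(2m+7)x\sqrt\sigma\,2^{-2m/p}$. Multiply by $2^{1+m/p}$ and sum over $m$. Markov's inequality, applied to the terms of total mean $Cv^{1/64}$, proves (b). □

The next lemma raises a deviation probability to a fixed power, at the cost of one mixing term.

**LEMMA 3.3.** *Let $g,r\ge1$ be integers and $y>0$. Let $G(J)\ge0$ be a random function of the integer intervals $J\subset(0,n]$, increasing under inclusion and subadditive over adjacent intervals, with $G(\emptyset)=0$. Suppose that:*

- *$G((a,a'])$ depends only on the $X_i$ with $a<i\le a'+g$;*
- *$G(J)\le y$ whenever $|J|\le3g$;*
- *$P(G((0,n])>y)\le\pi\le1/2$.*

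*Let $R$ be the maximum of $\sum_J(G(J)/(2y)-r)_+$ over families of disjoint intervals. Then*
$$ER\le2\pi^r+2\lceil n/g\rceil\alpha(g).$$

PROOF. All intervals are understood to be intersected with $(0,n]$. Put $a_0=0$. Let $\tau_s$ be the first multiple of $g$ with $G((a_{s-1},\tau_s])>y$, and put $a_s=\tau_s+2g$. Let $\mathcal N$ be the number of finite $\tau_s$.

The points $a_s$ cut $(0,n]$ into pieces on which $G\le2y$. An interval cut by $m$ of these points thus has $G\le2y(m+1)$. It follows that $R\le(\mathcal N-r+1)_+$.

Write $e_m=E(\mathcal N-m)_+$ and $\beta=\lceil n/g\rceil\alpha(g)$. For $m\ge1$, the event that $\tau_s=\tau$ for some $s\ge m$ depends only on the $X_i$ with $i\le\tau+g$. The event $\{G((\tau+2g,n])>y\}$ depends only on those with $i>\tau+2g$, and has probability at most $\pi$. Summing the probabilities of their intersections over the $\lceil n/g\rceil$ possible values of $\tau$ gives
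$$e_m\le\pi e_{m-1}+\beta.$$
Since $e_0\le\pi+e_1$, we get $e_0\le2\pi+2\beta$. By induction, $e_{r-1}\le2\pi^r+2\beta$. □

**LEMMA 3.4.** *If $\theta_h\ge0$ and $\sum_{h\ge0}\theta_h<\infty$, there are integers $\psi_h$ with $\sum_h2^{-4\psi_h}<\infty$ such that, for large $h$,*
$$1\le\psi_h\le\log_2(h+1),\qquad|\psi_{h+1}-\psi_h|\le1,\qquad\max(\theta_h,\theta_{h-\psi_h})\le4^{-\psi_h}.$$

PROOF. Put
$$\varepsilon_h=\sup_{j\ge0}2^{-|h-j|/2}\big(\theta_j+(j+1)^{-2}\big)^{1/4},\qquad\psi_h=\lfloor\log_2(1/\varepsilon_h)\rfloor.$$
Then $\sum\varepsilon_h^4<\infty$, and consecutive $\varepsilon_h$ differ by a factor of at most $\sqrt2$. For the remaining bounds, take $j=h$ and $j=h-\psi_h$ in the supremum. □

We now fix a trajectory. Define the $\mathbb R^n$-valued functions
$$U_{n,l}=(nl)^{-1/2}(S_{l,i})_{1\le i\le n},\qquad\tilde U_{n,l}=(nl)^{-1/2}(\tilde S_{l,i})_{1\le i\le n}.$$

**PROPOSITION 3.1.** *Assume (V), and consider a sequence of pairs $(n,l)$ with $n/l\to\infty$. Suppose that, for all rational $I$,*
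$$\|\tilde U_{n,l}(I)\|^2\to\operatorname{var}B(I),\qquad lS_n(I)^2/n^2\to0.\tag{3.7}$$
*Suppose also that, for some $p\ge2$ and $C_1>0$, one of the following holds for all rational $Q$:*

(i) *$l^2/n\to0$ and $\limsup V_p(\tilde U_{n,l};Q)^2\le C_1\sigma_Q$;*

(ii) *$\max_{i\le n}V_p(\tilde S_{l,i};[0,1])=o(\sqrt n)$ and $\limsup(nl)^{-1}\sum_{i\le n}V_p(\tilde S_{l,i};Q)^2\le C_1\sigma_Q$.*

*Then $B^*_{n,l}\to_{\mathscr D}B$ under $P^*$.*

PROOF. The $P^*$-variance of $B^*_{n,l}(I)$ is the difference of the two quantities in (3.7). The summands $u_j=(kl)^{-1/2}\tilde S_{l,T_j}$ tend to zero uniformly. Polarization and Lindeberg's theorem give finite-dimensional convergence at rational points.

Put $U^*=(u_1,\dots,u_k)$. We claim that, for some $p'$ and $C_2$ independent of $Q$,
$$E^*\big(V_{p'}(U^*;Q)-C_2\sqrt{\sigma_Q}\big)_+\to0.\tag{3.8}$$
In case (ii), $V_p(U^*)^2\le\sum_jV_p(u_j)^2$. The latter sum has mean at most $C_1\sigma_Q+o(1)$ and variance $o(1)$, which proves (3.8).

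In case (i), the $u_j$ are eventually admissible. Put $\sigma=2C_1\sigma_Q$ and
$$L(t)=\sigma^{-p/2}V_p(\tilde U_{n,l};[\min Q,t])^p.$$
Eventually $L(Q)\le1$. Since $V_p^p$ is superadditive,
$$\sum_jE^*u_j(I)^2=\|\tilde U_{n,l}(I)\|^2\le\sigma L(I)^{2/p}.$$
Lemma 3.2(a), with exponent $2/p$, $\bar\alpha=0$ and $v=\sigma l/k\to0$, gives (3.8).

By superadditivity again, $Q$ is covered by $1+y^{-p'}$ sets of diameter at most $yV_{p'}(U^*;Q)$ for the pseudometric $\|U^*(t)-U^*(s)\|$. Let $\varepsilon_j$ be independent fair signs. Given $U^*$, Dudley's entropy bound shows that $\sup_{I\subset Q}|\sum_j\varepsilon_ju_j(I)|$ has $L^{4/b}$-norm at most $CV_{p'}(U^*;Q)$. For a finite rational partition of $[0,1]$, symmetrization and (3.8) now give
$$\limsup E^*\max_Q\sup_{I\subset Q}|B^*_{n,l}(I)|\le C\Big(\sum_QH(Q)^2\Big)^{b/4}.$$
Here $C$ does not depend on the partition. The right side tends to zero with the mesh, which proves tightness. □

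## 4. Proofs of Theorems 2.1 and 2.2.

We first reduce the problem to geometric sequences of block lengths.

**PROPOSITION 4.1.** *Assume (V) and (2.1). Suppose there are $p\ge2$ and $C_1$ such that, for each integer $c\ge1$ and all rational $I,Q$, almost surely along $l=c2^h\to\infty$,*
$$\sup_{n\ge lq_l}\big|\|U_{n,l}(I)\|^2-\operatorname{var}B(I)\big|\to0,\qquad\limsup_h\sup_{n\ge lq_l}V_p(U_{n,l};Q)^2\le C_1\sigma_Q.\tag{4.1}$$
*Then, almost surely, $B^*_{n,l}\to_{\mathscr D}B$ along every sequence of pairs with $l\to\infty$ and $n\ge lq_l$.*

PROOF. Split each block according to the binary expansion of $l$. This gives
$$V_p(U_{n,l};Q)\le\sum_{2^h\le l}(2^{h+1}/l)^{1/2}V_p(U_{2n,2^h};Q).\tag{4.2}$$
Each fixed term tends to zero, because $V_p(U_{2n,2^h})^2\le2^{h+1}$. Hence $\limsup V_p(U_{n,l};Q)^2\le25C_1\sigma_Q$.

Let $l'$ be obtained from $l$ by keeping its first $s$ binary digits and setting the others to zero. Then $l'=c2^h$ with $c<2^s$, and $l'/l\ge1-2^{1-s}$. The part of (4.2) corresponding to the discarded digits gives
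$$\limsup\big\|U_{n,l}(I)-\sqrt{l'/l}\,U_{n,l'}(I)\big\|\le C2^{-s/2}.$$
Since $s$ is arbitrary, $\|U_{n,l}(I)\|^2\to\operatorname{var}B(I)$.

Fewer than $l$ blocks wrap around, so $V_p(\tilde U_{n,l}-U_{n,l})^2\le16l^2/n\to0$. Finally, Chebyshev's inequality and the Borel–Cantelli lemma give $S_n(I)=O(n^{0.7})$ a.s. along $n=j^3$. The gaps between cubes are $O(n^{2/3})$, so this holds for all $n$. As $l\le\sqrt n$, we obtain $lS_n(I)^2/n^2\to0$. Proposition 3.1(i) applies. □

### 4.1. Proof of Theorem 2.1.

Fix $c$. For large $h$, put $l=c2^h$, $q=\lfloor q_l\rfloor$ and $\theta_h=l\alpha(q_l)$. By (2.2) and monotonicity, $\sum\theta_h<\infty$. By (2.1),
$$l\alpha(2^{-d}q_l)\le2^d\theta_{h-d},\qquad d=0,1,\dots,h.\tag{4.3}$$
Take $\psi=\psi_h$ from Lemma 3.4, and set
$$z_i=S_{l,i}/l,\qquad u_j=q^{-1/2}(z_i)_{(j-1)q<i\le jq},\qquad1\le j\le l.$$
The $u_j$ are admissible, and $\sum_jE\|u_j(I)\|^2\le H(I)^b$. Within each residue class of $j$ modulo 3, they are $\alpha(q_l)$-separated.

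*Step 1: fourth moments.* We show that, uniformly in $I$,
$$\sum_jE\|u_j(I)\|^4\le C2^{-\psi}.\tag{4.4}$$
Let $g=\lceil2^{-\psi}q_l\rceil$. The left side equals $lq^{-2}\sum_{i,i'\le q}Ez_i(I)^2z_{i'}(I)^2$. Use (3.1) and (V) when $|i-i'|\ge l+g$, and the Cauchy–Schwarz inequality otherwise. This gives the bound
$$C\Big(\frac1l+l\alpha(g)+\frac{l+g}q\,lEz_1(I)^4\Big).$$
If $g\ge l$, we use $lEz_1(I)^4\le lEz_1(I)^2\le C$.

If $g<l$, write $S_l(I)$ as a sum of $M=\lfloor l/g\rfloor$ consecutive subsums $Y_s$, with lengths between $g$ and $2g$. Then $|Y_s|\le2g$ and $EY_s^2\le Cg$. For $s_1\le\dots\le s_4$, consider $|EY_{s_1}Y_{s_2}Y_{s_3}Y_{s_4}|$.

- If $s_2-s_1\ge2$ or $s_4-s_3\ge2$, it is at most $Cg^4\alpha(g)$.
- Among the other tuples, $O(M^2)$ have $s_3-s_2\ge2$. Each contributes at most $Cg^2+Cg^4\alpha(g)$.
- The remaining $O(M)$ tuples contribute at most $Cg^3$ each.

Thus $lEz_1(I)^4\le C(l\alpha(g)+1/l+g^2/l^2)$.

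In both cases, the left side of (4.4) is at most $C(1/l+l\alpha(g)+g/q)$. By (4.3) and Lemma 3.4, this proves (4.4).

*Step 2: bounds in probability.* Fix $I$ and $Q$. For integer intervals $J$, define
$$G_1(J)=\frac1qV_p((z_i)_{i\in J};Q)^2,\qquad G_2(J)=\frac1q\max_{J'\subset J}\Big|\sum_{i\in J'}\big(z_i(I)^2-Ez_i(I)^2\big)\Big|,$$
where $p=p(b)$ and $J'$ runs over subintervals. Both functions are increasing, subadditive and at most $2|J|/q$.

Apply Lemma 3.2(a) to the three residue classes, with $L=H/H(Q)$. For $y=3(C_b+1)^2\sigma_Q$, this gives
$$P(G_1((0,lq])>y)\le C2^{-\psi/64}.\tag{4.5}$$

For $G_2$, put $A_j=\|u_j(I)\|^2\in[0,1]$. In each residue class, decompose $A_j-EA_j$ into a martingale difference and a predictable term. Doob's inequality and (4.4) bound the expected maximum of the martingale by $C2^{-\psi/2}$. By (3.1), the predictable terms have total $L^1$-norm at most $10\theta_h$. The incomplete groups at the ends of $J'$ contribute at most $2\max_j(A_j+EA_j)$, which has mean at most $C2^{-\psi/2}$ by (4.4). Hence (4.5) holds for $G_2$ with every fixed $y>0$.

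*Step 3: almost sure bounds.* Let $G$ be $G_1$ or $G_2$, with the corresponding $y$. Fix $d$ with $2^{-d}\le y/7$, and now take $g=\lceil2^{-d}q_l\rceil$. For large $h$ we have $g\ge l$, so Lemma 3.3 applies on $(0,lq]$. With $r=256$, it gives
$$E(G((0,lq])-512y)_+\le C(2^{-4\psi_h}+\theta_{h-d}),$$
which is summable in $h$.

The variables $W_s=(G(((s-1)lq,slq])-512y)_+$ form a stationary sequence. By the maximal ergodic theorem,
$$P\Big(\sup_{m\ge1}\frac1m\sum_{s\le m}W_s>y\Big)\le EW_1/y.$$
Use the Borel–Cantelli lemma, and subadditivity with $m=\lceil n/(lq)\rceil$. Almost surely, for large $h$,
$$\sup_{n\ge lq}\frac{lq}nG((0,n])\le1026y.$$
For $G_1$, this is the second part of (4.1), with $C_1$ independent of $Q$ and $c$. For $G_2$, the number $y$ is arbitrary and $E\|U_{n,l}(I)\|^2\to\operatorname{var}B(I)$, which gives the first part. □

### 4.2. Proof of Theorem 2.2.

It suffices to verify (4.1) for $q_l=l^{3/2+a}$ with $a>0$. Put $\delta=\min(a/4,b/2)$ and $p=8/\delta$. At level $m$, divide $Q$ into $2^m$ intervals with equal increments of $H(t)/H(Q)+t$. Let $m_1$ be the least integer with $2^{m_1}\ge l^{1/2+\delta}$.

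Consider all intervals of levels $m\le m_1$, together with the fixed interval in (4.1). By (2.3), the probability that $\|U_{n,l}(I)\|^2$ differs from its mean by more than $l^{-\delta}$ for one of them is at most $Cl^{5/2+3\delta}/n$. For any $1<\rho<2$, these bounds are summable over $l=c2^h$ and $n=\lceil\rho^j\rceil\ge lq_l/2$.

Since $n\|U_{n,l}(I)\|^2$ increases with $n$, letting $\rho\downarrow1$ proves the first part of (4.1). We also obtain, almost surely for large $h$,
$$\|U_{n,l}(I)\|^2\le C(\sigma_Q2^{-mb}+l^{-\delta})$$
for all $n\ge lq_l$ and all $I$ of level $m\le m_1$, with $C$ absolute.

Let $\pi_mt$ be the last point of the level-$m$ grid not exceeding $t$. Summing over the levels gives
$$V_p(U_{n,l}\circ\pi_{m_1})\le C\sqrt{\sigma_Q}+O(l^{1/p-\delta/2}),$$
with $C$ independent of $Q$. As $U_{n,l}/\sqrt l$ is admissible, (3.3) shows that $U_{n,l}-U_{n,l}\circ\pi_{m_1}$ has supremum $O(l^{-\delta/2})$ and 2-variation $O(\sqrt l)$. By (3.2), its $p$-variation tends to zero. This proves the second part of (4.1). □

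## 5. Proofs of Theorems 2.3 and 2.4.

The next lemma sums covariances over a partition, a device used in Rio (2000, Chapter 7).

**LEMMA 5.1.** *If $\sum\alpha(n)<\infty$, then (V) holds with $b=1$.*

PROOF. The covariance series converges absolutely, so $\Gamma$ exists. For $d\ge1$, put $c_d(I)=|\operatorname{cov}(\mathbf 1_I(X_0),\mathbf 1_I(X_d))|$. Let $H_d(t)$ be the supremum of $\sum_Ic_d(I)$ over partitions of $(0,t]$. Then $c_d(I)\le H_d(I)$.

Applying (3.1) to the vectors $(\pm\mathbf 1_I(X_0))_I$ and $(\mathbf 1_I(X_d))_I$ gives $H_d(1)\le10\alpha(d)$. For $I'\subset I$ we have $|c_d(I)-c_d(I')|\le2(|I|-|I'|)$, so $H_d$ is Lipschitz. Therefore $H(t)=t+2\sum_dH_d(t)$ is continuous, and $\operatorname{var}S_l(I)\le lH(I)$. □

### 5.1. Proof of Theorem 2.3.

Section 4.1, with $q_l=l^2$, covers pairs with $l\le n^{1/3}$. We may therefore assume $l>n^{1/3}$, and we verify Proposition 3.1(ii). Fix a rational $Q$, and put $\sigma=\sigma_Q$, $p=160$ and
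$$G(J)=\max_{[i,i+m)\subset J}V_p(S_{m,i};Q).$$
This function is increasing, subadditive and at most $2|J|$. Take $\psi=\psi_h$ from Lemma 3.4, applied to the summable sequence $\theta_h=2^h\alpha(2^h)$.

*Step 1: a tail bound.* Split $(0,2\cdot4^h]$ into runs of length $g=2^{h-\psi}$, and let $u_j=2^{-h}S_{g,(j-1)g+1}$. There are $N=2^{h+\psi}$ runs of each parity, and $N\alpha(g)=4^\psi\theta_{h-\psi}\le1$. Lemma 3.2(b) applies to each parity, with $v=4^{-\psi}\sigma$. Incomplete runs contribute at most $4g=o(2^h)$ to $G$.

For large $h$ we have $C2^{-\psi/32}\le e^{-\psi/50}$. Hence, with an absolute constant $C_3$,
$$P\big(G((0,2\cdot4^h])>C_3x\sqrt\sigma\,2^h\big)\le3e^{-x^2/50},\qquad0\le x\le\sqrt{\psi_h}.\tag{5.1}$$

*Step 2: large blocks.* For large $h$, put $y_h=C_3\sqrt{\sigma\psi_h}\,2^h$, so that $y_{h+1}/y_h\to2$. Let $R_h$ be the largest number of disjoint intervals $J\subset(0,2\cdot4^h]$ with $G(J)>514y_h$. Lemma 3.3, with $y=y_h$, $g=\lfloor y_h/6\rfloor$ and $r=256$, gives
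$$\sum_hy_h^24^{-h}ER_h\le C\sum_h\big(\psi_he^{-5\psi_h}+y_h\alpha(y_h/7)\big)<\infty.\tag{5.2}$$
In particular, almost surely $R_h=0$ for large $h$. For $Q=[0,1]$ this yields $S_n(I)=O(\sqrt{n\log\log n})$, and hence the second part of (3.7).

We claim that, almost surely as $h,n\to\infty$,
$$\frac1n\sum_JG(J)^2\,\mathbf 1(G(J)>514y_h)\to0,\tag{5.3}$$
uniformly over families of disjoint intervals $J\subset(0,2n]$ of length at most $4^h$.

Each contributing $J$ satisfies $514y_j<G(J)\le514y_{j+1}$ for some $j\ge h$. Eventually $4^j<n$, since otherwise $R_j\ne0$. Then $J\subset(a,a+2\cdot4^j]$ for at least $4^j$ integers $a$ with $|a|\le2n$. With $\Theta$ denoting the shift, the sum in (5.3) is therefore at most
$$\sum_{|a|\le2n}f_h\circ\Theta^a,\qquad f_h=\sum_{j\ge h}(514y_{j+1})^24^{-j}R_j.$$
The $f_h$ decrease, and $Ef_h\to0$ by (5.2). The ergodic theorem proves (5.3).

*Step 3: truncated blocks.* Fix an integer $c\ge1$, let $l=c2^j$, and choose $h$ with $4^{h-1}<l\le4^h$. Put
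$$Z_i=l^{-1}\min\{G([i,i+l)),514y_h\}^2.$$
Then $Z_i\le C\sigma\psi_h$. By (5.1), $P(Z_i>t\sigma)\le3e^{-t/C}$ for all $t\ge0$, with $C$ absolute. In particular, $EZ_i\le C\sigma$.

For $Q=[0,1]$, the same bounds hold for
$$Z_i'=l^{-1}\min\{|S_{l,i}(I)|,514y_h\}^2.$$
Bounded stationary sequences with summable mixing coefficients satisfy the central limit theorem [Ibragimov and Linnik (1971), Theorem 18.5.4]. By uniform integrability, $EZ_i'\to\operatorname{var}B(I)$.

Let $\bar Z_s$ be the average of $Z_i-EZ_i$ over $(s-1)l<i\le sl$. By Jensen's inequality, $Ee^{\pm\lambda\bar Z_s}-1\le C\lambda^2$ for small $\lambda$. Given $\delta>0$, fix $\lambda>0$ so small that $C\lambda\le\delta$ and $e^{\lambda|\bar Z_s|}\le h+1$.

Apply Lemma 3.1 to $\pm\lambda\bar Z_s$, for $s\le2^m/l$, separately for each sign and each residue class modulo 3. Allowing for the last incomplete group, we obtain
$$\max_{n\le2^m}\Big|\sum_{i\le n}(Z_i-EZ_i)\Big|\le9\delta2^m+Cl\psi_h,$$
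except with probability at most $6\exp(-\lambda\delta2^m/l)+Cm\alpha(l)$. Since $\alpha(l)=O(1/l)$, these probabilities are summable over $m$ and over the $l=c2^j$ with
$$2^{m/5}\le l\le\lambda\delta2^m/(2\log m).$$
The same argument applies to $Z_i'$.

Note that $\psi_h=O(\log\log n)$. To remove the truncation, apply (5.3) to the intervals $[i,i+l)$ in each residue class of $i$ modulo $l$. We conclude that, almost surely, along all pairs with $l=c2^j\ge n^{1/4}$ and $l=o(n/\log\log n)$,
$$\limsup\frac1{nl}\sum_{i\le n}G([i,i+l))^2\le C\sigma_Q,\qquad\max_{i\le n}G([i,i+l))=o(\sqrt n),\tag{5.4}$$
$$\|U_{n,l}(I)\|^2\to\operatorname{var}B(I).\tag{5.5}$$
The constant in (5.4) is absolute.

*Step 4: all block lengths.* Rounding $l$ up to a power of 2 extends (5.4) to all the pairs under consideration. For (5.5), fix $s$ and choose $l'=c2^j\le l<l'+2^j$ with $2^{s-1}\le c<2^s$. By (5.4) for the pair $(2n,2^j)$ and $Q=[0,1]$,
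$$\limsup\frac1{nl}\sum_{i\le n}\big(S_{l,i}(I)-S_{l',i}(I)\big)^2\le C2^{-s}.$$
Letting $s\to\infty$ extends (5.5) as well.

Finally, fewer than $l$ circular blocks wrap around. Each has $p$-variation at most $G((n-l,n])+G((0,l])=o(\sqrt n)$. They change the normalized sums of squares by $o(1)$, so Proposition 3.1(ii) applies. □

### 5.2. Proof of Theorem 2.4(a).

We insert rare, long stretches of strongly dependent signs. They do not spoil (V), but a single stretch distorts the bootstrap variance.

*Construction.* For $h\ge6$, put $l=2^h$, and let $L_h$ be the least multiple of $4l$ with $L_h\ge8q_l$. Then $L_h\le12q_l$, and $L_h$ increases with $h$.

Put $a_h=a(3L_h)$. Since $3L_h\le q_{64l}$, we have $\sum2^ha_h=\infty$. As $a_h\downarrow0$, also $\sum2^h(a_h-a_{h+1})=\infty$. We can therefore choose $p_h\ge0$ with
$$p_h\le(a_h-a_{h+1})/9,\qquad1\ge2^hp_h\to0,\qquad\sum_h2^hp_h=\infty.$$

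Independently for each $h$ and $i\in\mathbb Z$, place a *window* $[i,i+L_h)$ of level $h$ with probability $p_h/L_h$. Keep a window if it meets no other placed window of equal or higher level. The kept windows are disjoint.

Divide each window of level $h$ into pieces of length $4\cdot2^h$. Give the first half of each piece a common independent fair sign, and the second half the opposite sign. Let $\eta_i$ be the sign assigned by the kept window covering $i$, or an independent fair sign if there is none. With independent uniform variables $\xi_i$, put
$$X_i=\big(\xi_i+\mathbf 1(\eta_i=-1)\big)/2.$$
This sequence is stationary and has uniform marginals.

*Mixing.* The *triple* of a window is the concentric interval three times as long. Apart from the noise at $i$, the value $X_i$ depends only on the windows whose triples contain $i$, and on their signs. The probability that some triple meets both $(-\infty,0]$ and $[n,\infty)$ is at most
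$$\sum_{3L_h>n}3p_h\le a(n)/3.$$
Suppressing all such windows makes the past and the future independent. Hence $\alpha(n)\le a(n)$.

*Condition (V).* Given the windows, different pieces carry independent signs, and a complete piece sums to zero. Thus only pieces containing 1 or $m$ contribute to $\eta_1+\dots+\eta_m$. Let $\pi_0$ be the probability that a given site lies in no kept window. Since $2^hp_h\to0$,
$$\frac1m\operatorname{var}\sum_{i=1}^m\eta_i=\pi_0+O\Big(\sum_h2^hp_h\min(m2^{-h},2^h/m)\Big)\to\pi_0.$$
Moreover, $E(\mathbf 1_I(X_i)\mid\eta)=|I|+c_I\eta_i$ with $|c_I|\le|I|$. Conditional independence gives
$$\operatorname{var}S_m(I)=m(|I|-|I|^2-c_I^2)+c_I^2\operatorname{var}\sum_{i=1}^m\eta_i.$$
So (V) holds with $b=1$, and $\operatorname{var}B(1/2)=\pi_0/4\le1/4$.

*Failure of the bootstrap.* Put $l=2^h$ and $n_h=\lceil lq_l\rceil$, so that $l_{n_h}=l$. The events that a level-$h$ window starts in $[1,n_h/2]$ are independent, and have probabilities at least $2^hp_h/C$. Almost surely, infinitely many of them occur.

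The expected number of such windows that are not kept is at most $C2^hp_h\sum_{j\ge h}p_j\le C2^{-h}$, which is summable. Thus, almost surely, $[1,n_h]$ contains a kept window of level $h$ for infinitely many $h$.

Such a window contains at least $L_h/2\ge4q_l$ blocks of length $l$ with constant sign. Each has $S_{l,i}(1/2)^2=l^2/4$. Therefore, along these $h$,
$$\|\tilde U_{n_h,l}(1/2)\|^2\ge lq_l/n_h\to1.$$
The centering term in (3.7) tends to zero, as in Proposition 4.1. So the bootstrap variance has lower limit at least 1 along this subsequence. The summands tend to zero uniformly, so the standardized variable is asymptotically standard normal. Convergence to the law of $B(1/2)$ is impossible. □

### 5.3. Proof of Theorem 2.4(b).

The sequence $2S_m(1/2)$ is a simple random walk. By Komlós, Major and Tusnády (1975), we may assume that $2S_m(1/2)=W(m)+O(\log m)$ a.s., where $W$ is a standard Brownian motion.

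For $n=2^j$, $l=l_n$ and $\beta=\sqrt{\log j}$, consider the event
$$\sup_{0\le t\le2}\big|l^{-1/2}\big(W(n-2l+tl)-W(n-2l)\big)-\beta t\big|\le1.$$
For large $j$ these events are independent. By the Cameron–Martin formula and symmetry, their probabilities are at least $e^{-\beta^2}P(\sup_{t\le2}|W(t)|\le1)$, a constant times $1/j$. Hence infinitely many of them occur, almost surely.

On such an event, at least $l$ blocks satisfy $S_{l,i}(1/2)\ge(\tfrac12+o(1))\sqrt{cn}$. By the law of the iterated logarithm, $lS_n(1/2)/n=o(\sqrt n)$. Let $Y$ be one of the $k$ centered, normalized summands of $B^*_{n,l}(1/2)$. Along this subsequence,
$$kP^*(Y>\sqrt c/4)\ge kl/n\to1.$$
If sums of $k\to\infty$ independent, identically distributed terms converge to a normal law, then $kP^*(|Y|>\varepsilon)\to0$ for every $\varepsilon>0$ [Kallenberg (2002), Chapters 5 and 15]. This necessary condition fails here. □
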